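# Exact Softmax Transformers Are Unlikely to Be in $\mathsf{TC}^0$

Claude

*Autonomous unpublished manuscript*

## Abstract

Chiang showed that softmax-attention transformers (SMATs) stay within $\mathsf{TC}^0$ if they are computed with polynomially many bits, or if they separate accepted from rejected strings by a margin of $2^{-O(\mathsf{poly}(n))}$. We ask whether anything useful can be computed below that margin, and find that it can. For every $k$, a SMAT with $4k+8$ layers, rational weights, and integer position embeddings of polylogarithmic length solves assignment problems of size $\log^k n$, with margin $2^{-2^{\mathsf{polylog}(n)}}$. Therefore exact SMATs recognize languages outside non-uniform $\mathsf{TC}^0$, and outside any fixed level of $\mathsf{NC}$, unless weighted bipartite matching, stable marriage, and all of the comparator-circuit class $\mathsf{CC}$ have circuits of depth $O(m^\epsilon)$ on inputs of length $m$, for every $\epsilon>0$. With $O(\log n)$ layers, an exact SMAT recognizes a $\mathsf{CC}$-hard language.

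## 1 Introduction

Upper bounds on SMATs (Table 1) have tolerated increasingly accurate arithmetic. Merrill and Sabharwal (2023) placed SMATs with $O(\log n)$ bits of precision in $\mathsf{DLOGTIME}$-uniform $\mathsf{TC}^0$. Chiang (2025) raised the precision to $O(\mathsf{poly}(n))$ bits, and also covered exact SMATs with margin $2^{-O(\mathsf{poly}(n))}$. For average-hard attention without layer normalization, he needed no limit on accuracy at all.

One might expect the limit to be removable for softmax too. Dooley et al. (2026) showed that an exact SMAT cannot read the $\omega(n^4)$-th bit of a real input, which suggests that further precision goes unused. They also recognize undecidable languages using uncomputable parameters, but those languages are symmetric and hence in non-uniform $\mathsf{TC}^0$.

| | layers | arithmetic | result |
|---|---|---|---|
| Merrill and Sabharwal (2023) | $O(1)$ | $O(\log n)$ precision | in uniform $\mathsf{TC}^0$ |
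| Chiang (2025), Thm. 13 | $O(1)$ | $O(\mathsf{poly}(n))$ precision | in uniform $\mathsf{TC}^0$ |
| Chiang (2025), Cor. 16 | $O(1)$ | exact, margin $2^{-O(\mathsf{poly}(n))}$ | in uniform $\mathsf{TC}^0$ |
| This paper, Corollary 11 | $O(1)$ | exact, margin $2^{-2^{\mathsf{polylog}(n)}}$ | not in $\mathsf{TC}^0$, under Hypothesis 3 |
| Chiang (2025), applied per layer | $O(\log n)$ | $O(\mathsf{poly}(n))$ precision | in $\mathsf{TC}^1$ |
| This paper, Theorem 13 | $O(\log n)$ | exact | not in $\mathsf{NC}$, unless $\mathsf{CC}\subseteq\mathsf{NC}$ |

*Table 1: Upper bounds on SMATs, and the conditional separations proved here.*

We show that the further precision can be used. When a sum contains terms of vastly different sizes, its sign is that of the largest term surviving cancellation, and identifying that term can be an optimization problem with no known fast parallel algorithm. Unconditionally:

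- For every $k$, a constant-depth exact SMAT solves assignment problems of size $\log^k n$ with costs written in binary.
- A fixed pair of layers, repeated $\lceil\log_2 n\rceil$ times, solves assignment problems of size $n^{\Omega(1)}$.

The assignment problem is $\mathsf{CC}$-hard, so we obtain:

- If some problem in $\mathsf{CC}$ requires polynomial circuit depth, then constant-depth exact SMATs are not contained in $\mathsf{TC}^0$, or in $\mathsf{NC}^j$ for any fixed $j$.
- If $\mathsf{CC}\not\subseteq\mathsf{NC}$, then logarithmic-depth exact SMATs are not contained in $\mathsf{NC}$.

The first separation is from *non-uniform* circuits, so it does not come from information hidden in the parameters.

The construction combines several known ideas:

- encoding matching costs as exponents in a determinant (Mulmuley et al., 1987);
- trading depth for subexponential size (Nepomnjaščiĭ, 1970);
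- multiplying by finite differences of a smooth activation (Lin et al., 2017);
- storing a circuit's wiring in position embeddings (Li et al., 2024; London and Kanade, 2025).

The determinant method normally requires small costs, because the numbers would otherwise be too long to write down. An exact transformer never has to write them down.

## 2 Background

Let $[n]=\{1,\dots,n\}$. We write $\mathbb{I}[\phi]$ for $1$ if $\phi$ holds and $0$ otherwise. The sigmoid $\sigma(t)=e^t/(1+e^t)$ is $\frac14$-Lipschitz and satisfies

$$|\sigma(t)-e^t|\le e^{2t},\qquad \left|\sigma(t)-\tfrac12\right|\ge\tfrac15\min(|t|,1).\tag{1}$$

### 2.1 Transformers

We use standard transformer encoders (see Strobl et al., 2024). Each layer has unmasked multi-head softmax attention and a ReLU feed-forward network, both with residual connections. We do not use layer normalization. The position embedding may depend on the position $i$ and the length $n$. The output $T(w)$ is an affine function of the final vector at position $n$. A SMAT is *exact* if all operations are carried out over the reals.

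Following Chiang (2025), $T$ recognizes $L$ *with margin* $\epsilon(n)$ if $T(w)>\epsilon(|w|)$ for $w\in L$ and $T(w)<-\epsilon(|w|)$ for $w\notin L$.

We call integer position embeddings *uniform* if their binary representations can be computed from $1^n$ in $\mathsf{DLOGTIME}$-uniform $\mathsf{TC}^0$. This class contains integer arithmetic, including iterated multiplication and division (Hesse et al., 2002).

### 2.2 Complexity classes

The class $\mathsf{NC}^j$ consists of the languages with fan-in-two circuits of polynomial size and depth $O(\log^j n)$, and $\mathsf{NC}=\bigcup_j\mathsf{NC}^j$. We have $\mathsf{TC}^0\subseteq\mathsf{NC}^1$, and $\mathsf{DLOGTIME}$-uniform $\mathsf{TC}^0$ is contained in logarithmic space.

The class $\mathsf{CC}$ consists of the problems reducible in logarithmic space to evaluating a circuit of comparator gates $(a,b)\mapsto(a\land b,a\lor b)$ without fan-out. Its complete problems include stable marriage and the following *greedy matching* problem (Mayr and Subramanian, 1992; Cook et al., 2014). Scan the edges of a bipartite graph in lexicographic order, keeping each edge that touches no previously kept edge. Is a designated edge kept?

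Those authors conjecture that $\mathsf{CC}\not\subseteq\mathsf{NC}$, and Cook et al. give an oracle separation. The fastest parallel algorithms that we know of for comparator circuits of size $m$ take time about $\sqrt m$.

### 2.3 The assignment problem

**Definition 1.** An instance of ASSIGNMENT of *size* $r\ge2$ is an $r\times r$ matrix of integer costs $c_{ij}\in[0,2^r)$, written as $r^3$ bits. It is a yes-instance if some permutation $\pi$ minimizing $c(\pi)=\sum_i c_{i,\pi(i)}$ has $\pi(1)=1$.

The first part of the next lemma is folklore (see Greenlaw et al., 1995).

**Lemma 2.**

(a) ASSIGNMENT is $\mathsf{CC}$-hard.

(b) For $r'>r$, an instance of size $r$ can be turned into an equivalent instance of size $r'$ by inserting fixed bits at fixed places.

*Proof.* (a) Number the edges $1,\dots,E$ in scanning order, and give edge $t$ weight $2^{E-t}$. Each edge outweighs all later edges together, so the greedy matching is the unique maximum-weight matching. Add isolated vertices until both sides have the same number $r>E$ of vertices. Give non-edges weight $0$, and let each cost be $2^E$ minus the weight. Then the graph edges used by any optimal permutation are exactly those of the greedy matching. Finally, renumber the vertices so that the designated edge is $(1,1)$.

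(b) Give cost $0$ to a new row paired with a new column, and cost $2^r$ to an old row or column paired with a new one. A permutation that sends an old row to a new column also sends a new row to an old column. Exchanging these two columns lowers the cost, so optimal permutations keep old rows with old columns. ∎

**Hypothesis 3.** There is a $\delta>0$ such that ASSIGNMENT has no fan-in-two circuits of depth $O(r^\delta)$.

If this hypothesis is false, then by Lemma 2 every problem in $\mathsf{CC}$ has circuits of depth $O(m^\epsilon)$ on inputs of length $m$, for every $\epsilon>0$. None of our constructions depends on the hypothesis.

## 3 Assignments as matrix products

In this section, we express the answer to an assignment problem as the sign of one entry of a matrix product.

**Definition 4.** A *matrix program* of base $\beta$, width $W$, and length $N$, on input bits $x_1,\dots,x_m$, is a sequence of $W\times W$ matrices $X_1,\dots,X_N$. Each entry has the form

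$$(u-v)\,\beta^{-a},\qquad u,v\in\{0,1,x_1,\dots,x_m\},$$

where the *exponent* $a$ is a fixed nonnegative integer. The *value* of the program is $P(x)=(X_1\cdots X_N)[1,1]$.

Equivalently, $P$ is the *path sum* of a layered graph: the sum, over source-to-sink paths, of the product of the edge labels.

We need the following formula of Mahajan and Vinay (1997) for the determinant of an $r\times r$ matrix $Z$. Take vertices $(h,i)$ for $1\le h\le i\le r$, and a sink $(r+1,r+1)$. From each non-sink vertex $(h,i)$, draw

- an edge labeled $Z_{ij}$ to $(h,j)$, for each $h<j\le r$;
- an edge labeled $-Z_{ih}$ to $(j,j)$, for each $h<j\le r+1$.

Then the sum over all $r$-edge walks from a vertex of the form $(h,h)$ to the sink is $(-1)^r\det Z$.

**Lemma 5.** Let $\beta\in\{2,e\}$ and $r\ge2$. There is a matrix program of base $\beta$, width $O(r^3)$, length $O(r^2)$, and exponents at most $2^{3r^2}$, whose value is positive on yes-instances of size $r$ and negative on no-instances. In both cases,

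$$|P|\ge\exp(-2^{3r^2}).$$

*Proof.* *Step 1.* Break ties by setting

$$c'_{ij}=2^{r^2}c_{ij}+(j-1)\,2^{r(r-i)}.$$

Then $c'(\pi)$ is $2^{r^2}c(\pi)$ plus the number with base-$2^r$ digits $\pi(1)-1,\dots,\pi(r)-1$. So the values $c'(\pi)$ are distinct integers less than $2^{2r^2}$, and the smallest belongs to the lexicographically first optimal permutation.

Let $c^+$ be the minimum of $c'(\pi)$ subject to $\pi(1)=1$, and $c^-$ the minimum subject to $\pi(1)\ne1$. Then $c^+\ne c^-$, and the answer is yes iff $c^+<c^-$.

*Step 2.* Let $z=\beta^{-r^2}$, so that $z\le\frac1{16}$ and $r!\,z\le\frac18$. Let $Z_{ij}=z^{c'_{ij}}$. Form $Z^+$ by zeroing the first row of $Z$ except for entry $(1,1)$, and form $Z^-$ by zeroing only entry $(1,1)$.

In the expansion of $\det Z^\pm$, one term has absolute value $z^{c^\pm}$, and every other term has absolute value at most $z^{c^\pm+1}$. Hence

$$\tfrac78z^{c^\pm}\le|\det Z^\pm|\le\tfrac98z^{c^\pm}.$$

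It follows that

$$P=(\det Z^+)^2-(\det Z^-)^2$$

has the required sign, and

$$|P|\ge\tfrac12z^{2\min(c^+,c^-)}\ge\tfrac12\exp(-2r^2\,2^{2r^2})\ge\exp(-2^{3r^2}).$$

*Step 3.* If $c_{ij}$ has bits $b_0,\dots,b_{r-1}$, then

$$Z_{ij}=z^{(j-1)2^{r(r-i)}}\prod_{t=0}^{r-1}\left(b_t\,z^{2^{r^2+t}}+(1-b_t)\right).$$

So $\pm Z_{ij}$ is the path sum of a graph of width $2$ and length $2r+1$, consisting of one edge followed by $r$ diamonds. Its labels have the form in Definition 4, with exponents at most $2^{3r^2}$.

Unroll the Mahajan–Vinay graph for $r$ steps, each with $O(r^3)$ edges. Replace every edge by the corresponding small graph, deleting edges for zeroed entries, and add a common source. This gives layered graphs for $(-1)^r\det Z^\pm$. Two copies in series compute a square. Joining the two squares in parallel, through edges labeled $1$ and $-1$, computes $P$. ∎

**Remark 6.** For $\beta=2$, the matrix entries are $O(r^2)$-bit floating-point numbers in the format of Chiang (2025), whose exponents are as long as its significands. He shows that iterated sums and iterated products of such numbers can each be rounded exactly in $\mathsf{TC}^0$. By Lemmas 2 and 5, even the sign of an entry of an iterated *matrix* product is $\mathsf{CC}$-hard. Demmel et al. (2008) discuss the difficulty of accurate evaluation with long exponents.

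## 4 Matrix products as sigmoid circuits

We now evaluate a matrix program in small depth, with $\sigma$ as the only nonlinearity. The result is scaled by a tiny positive factor, which preserves its sign.

**Definition 7.** A *sigmoid circuit* has $G$ gates, each with $F$ positive and $F$ negative incoming wires. The *source* of a wire is an input bit, the constant $0$, or an earlier gate. A gate with integer *bias* $a$ computes

$$\sigma\bigl(\text{sum of positive wires}-\text{sum of negative wires}-a\bigr).$$

One gate is the output. The *size* is $2FG$, and the *depth* is the largest number of gates on a path.

**Lemma 8.** Consider a matrix program of base $e$, width $W$, length $N=d^\ell$ (where $d\ge2$ and $\ell\ge1$), exponents at most $a_{\max}$, and value $P$. Put

$$R=(2W)^N,\qquad\Gamma=3dW^d(2R)^{d+1}.$$

Let $A$ be an integer with $e^A\ge\Gamma^{\ell+1}$, and put $s_h=\exp(-(2d+1)^hA)$. Then there is a sigmoid circuit of depth $\ell+2$, size $\ell N(2W)^{O(d)}$, and biases in $[0,a_{\max}+N^3A]$, whose output is $\sigma(Y)$ with

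$$\left|Y/s_\ell-(e-1)^NP\right|\le\Gamma^{\ell+1}e^{-A}.$$

*Proof.* Multiply every matrix of the program by $e-1$. For $0\le h\le\ell$, divide the resulting sequence into blocks of $d^h$ matrices, and call the product of a block a *level-$h$ matrix*. All entries of these matrices have absolute value at most $R$.

For each level-$h$ matrix $X$, we construct a matrix $\hat X$ whose entries are signed sums of gates of depth at most $h+1$, such that

$$\left|\hat X[i,j]/s_h-X[i,j]\right|\le\delta_h,\qquad\text{where }\delta_h=\Gamma^{h+1}e^{-A}\le1.\tag{2}$$

*Level $0$.* For a program entry $(u-v)e^{-a}$, take

$$\hat X[i,j]=\sigma(u-a-A)-\sigma(v-a-A).$$

If $u$ or $v$ is the constant $1$, it is absorbed into the bias. Since $e^u-e^v=(e-1)(u-v)$ for bits $u,v$, Eq. (1) bounds the left side of Eq. (2) by $2e^2e^{-A}\le\delta_0$.

*Level $h\ge1$.* Write $X=M_1\cdots M_d$, where the $M_t$ are level-$(h-1)$ matrices, and let $s=s_{h-1}$. Fix a path $i=i_0,i_1,\dots,i_d=j$ in $[W]$, and let

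$$m_t=M_t[i_{t-1},i_t],\qquad y_t=\hat M_t[i_{t-1},i_t].$$

For each $S\subseteq[d]$, create a gate

$$g_S=\sigma\Bigl(\sum_{t\in S}y_t-(d+1)(2d+1)^{h-1}A\Bigr).$$

This is a valid gate because each $y_t$ is a signed sum of earlier gates. Define $\hat X[i,j]$ to be the sum, over all $W^{d-1}$ paths, of

$$\Delta=\sum_{S\subseteq[d]}(-1)^{d-|S|}g_S.$$

To bound the error, note that $s\le e^{-A}\le1/\Gamma$. By induction, $|y_t|\le2Rs$, so $\sum_t|y_t|\le1$. Eq. (1) gives

$$\Bigl|g_S-s^{d+1}\exp\sum_{t\in S}y_t\Bigr|\le e^2s^{2d+2}.$$

The alternating sum of the exponentials factors as $\prod_t(e^{y_t}-1)$. Since $s_h=s^{2d+1}$, we get

$$\left|\frac{\Delta}{s_h}-\prod_{t=1}^d\frac{e^{y_t}-1}{s}\right|\le2^de^2s.$$

For $|y|\le1$ we have $|e^y-1-y|\le y^2$. So the $t$-th factor is within $\delta_{h-1}+4R^2s\le2$ of $m_t$, and in particular has absolute value at most $2R$. Replacing the factors one at a time, and then using $s\le\delta_{h-1}$, gives

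$$\left|\frac{\Delta}{s_h}-\prod_{t=1}^d m_t\right|\le d(2R)^{d-1}(\delta_{h-1}+4R^2s)+2^de^2s\le3d(2R)^{d+1}\delta_{h-1}.$$

Summing over paths proves Eq. (2).

The output gate has bias $0$ and receives $Y=\hat X[1,1]$ for the single level-$\ell$ matrix $X$. Each level has at most $NW^{d+1}2^d$ gates, and each gate has at most $dW^{d+1}2^d$ incoming wires. We equalize the numbers of wires by adding wires from $0$. The bound on the biases follows from $(2d+1)^\ell\le d^{3\ell}=N^3$. ∎

## 5 Constant-depth exact SMATs

A softmax over two positions is a sigmoid, so a SMAT can simulate a sigmoid circuit. We must check that the attention leaking to other positions can be made negligible even compared with $s_\ell$.

**Lemma 9.** There is a fixed block of two SMAT layers with integer weights that has the following property. Let $C$ be a sigmoid circuit of depth $D$ with $m\le n$ inputs and size less than $n$. Let $B\ge1$ be an integer bounding the absolute values of its biases. Then there are integer position embeddings of $O(\log(nB))$ bits such that, on any $w\in\{0,1\}^n$ and after any $D+1$ or more repetitions of the block, a designated coordinate $v_n$ at the last position satisfies

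$$|v_n-C(w_1,\dots,w_m)|\le n^{D+1}e^{-B}.$$

*Proof.* Number the gates $1,\dots,G$, and assign each wire its own position below $n$. The source of such a position is the source of its wire. The source of position $n$ is the output gate, and the remaining positions have source $0$. Define:

- $k_i=2g$ if $i$ is a positive wire into gate $g$, $k_i=2g+1$ if it is a negative wire into $g$, and $k_i=0$ otherwise.
- If the source of $i$ is gate $g$, then $\nu_i=1$, $q_i^+=2g$, $q_i^-=2g+1$, and $a_i$ is the bias of $g$. Otherwise these are all $0$.
- If the source of $i$ is input bit $p$, then $\mu_i=1$ and $p_i=p$. Otherwise $\mu_i=0$ and $p_i=1$.

The embedding of position $i$ is

$$\bigl(1,\ B,\ i,\ i^2,\ k_i,\ k_i^2,\ Bq_i^+,\ Bq_i^-,\ Bp_i,\ a_i,\ \mu_i,\ \nu_i,\ \mathbb I[i=1],\ F\,\mathbb I[i=1],\ B\,\mathbb I[i\le2]\bigr).$$

One more coordinate holds the symbol $w_i$. There are four working coordinates $u_i,t_i,y_i,v_i$, initially $0$.

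The first layer has three heads, which use the quadratic lookup of Barceló et al. (2024), and a zero feed-forward network. The second layer has one head.

| layer | score from $i$ to $j$ | value at $j$ | added to |
|---|---|---|---|
| 1 | $B(2q_i^+k_j-k_j^2)$ | $v_j$ | $u_i$ |
| 1 | $B(2q_i^-k_j-k_j^2)$ | $-v_j$ | $u_i$ |
| 1 | $B(2p_ij-j^2)$ | $w_j$ | $t_i$ |
| 2 | $(Fu_i-a_i)\,\mathbb I[j=1]+B\,\mathbb I[j\le2]$ | $\mathbb I[j=1]$ | $y_i$ |

Each score is a sum of at most three products of a coordinate at $i$ and a coordinate at $j$, with fixed integer coefficients. We use key dimension $4$ and double the queries to cancel the usual scaling.

The second feed-forward network sets

$$v_i\leftarrow\operatorname{ReLU}(y_i+\nu_i-1)+\operatorname{ReLU}(t_i+\mu_i-1)$$

and resets $u_i,t_i,y_i$ to $0$. It removes an old value $x$ from the residual stream by adding $\operatorname{ReLU}(-x)-\operatorname{ReLU}(x)$. Because $y_i,t_i\in[0,1]$, the new $v_i$ is $y_i$, $t_i$, or $0$, according to whether the source of $i$ is a gate, an input, or $0$. In particular, $v_i\in[0,1]$ always.

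Let $\eta=ne^{-B}$. We show by induction on $h$ that if the source of $i$ has depth at most $h$, then after $h+1$ or more repetitions, $v_i$ is within $n^h\eta$ of the value of that source.

Since $2qk-k^2=q^2-(q-k)^2$, positions matching a first-layer query all receive the same score, and all other positions score at least $B$ less. So if there is a match, the non-matching positions receive total weight at most $\eta$. In particular, $|t_i-w_{p_i}|\le\eta$, which proves the case $h=0$.

Suppose the source of $i$ is a gate $g$ of depth at most $h$. The first two heads match the $F$ positive and $F$ negative wires into $g$. By induction, $Fu_i$ is within $2F(n^{h-1}\eta+\eta)$ of the signed sum entering $g$. The second layer computes

$$y_i=\frac{e^{Fu_i-a_i}}{e^{Fu_i-a_i}+1+(n-2)e^{-B}},$$

which is within $\eta$ of $\sigma(Fu_i-a_i)$. The total error is therefore at most

$$\tfrac F2(n^{h-1}+1)\eta+\eta\le(F+1)n^{h-1}\eta\le n^h\eta.$$

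Taking $i=n$ and $h=D$ proves the lemma. ∎

For $k\ge1$, let $L_k$ consist of the binary strings of length $n\ge n_0$ whose first $r^3$ symbols form a yes-instance of ASSIGNMENT of size

$$r=\lfloor\log_2n\rfloor^k.$$

Here $n_0$ is a sufficiently large constant depending on $k$.

**Theorem 10.** For every $k\ge1$, the language $L_k$ is recognized by an exact SMAT with $4k+8$ layers, rational weights, and uniform integer position embeddings of $O(\log^{2k}n)$ bits. Its margin is $2^{-2^{O(\log^{2k}n)}}$.

*Proof.* *Step 1: size.* Take the base-$e$ program of Lemma 5, and pad its width to a power of two $W\in O(r^3)$. Let $\ell=2k+1$, and let $d\ge2$ be the least power of two such that $d^\ell$ is at least the program's length. Append identity matrices to make the length $N=d^\ell\in O(r^2)$. Set

$$A=2^{4r^2},\qquad B=2^{6r^2}.$$

The quantities $N,W,d,\ell$, and $\log n$ are all in $O(\mathsf{poly}(r))$, and hence so is $(\ell+1)\log\Gamma$. For large $r$, it follows that

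$$\Gamma^{\ell+1}e^{-A}\le\tfrac12\exp(-2^{3r^2}).\tag{3}$$

Lemma 8 gives a sigmoid circuit of depth $D=2k+3$ with biases at most $B$. Since $d\in O(r^{2/\ell})$, the logarithm of its size is

$$O(d\log r)=O\bigl((\log n)^{2k/(2k+1)}\log\log n\bigr)=o(\log n).$$

So Lemma 9 applies for $n\ge n_0$. Let $T$ repeat the block $D+1=2k+4$ times and output $v_n-\frac12$. For $n<n_0$, make all position embeddings zero, so that $T$ outputs $-\frac12$.

*Step 2: margin.* By Lemmas 5 and 8 and Eq. (3), the number $Y$ entering the output gate has the sign of $P$, and

$$|Y|\ge\tfrac12s_\ell\exp(-2^{3r^2})\ge\tfrac12\exp\bigl(-N^32^{4r^2}-2^{3r^2}\bigr).$$

For large $r$, Eq. (1) gives $|\sigma(Y)-\frac12|\ge2\exp(-2^{5r^2})$, while the simulation error $n^{D+1}e^{-B}$ is less than $\exp(-2^{5r^2})$. So $T$ recognizes $L_k$ with margin $\exp(-2^{5r^2})$.

*Step 3: uniformity.* Name each gate by fixed-width binary fields for its level, block, path, and subset. A level-$0$ gate uses two path entries and one subset bit. Name each wire by its gate, its sign, an index $t\in[d]$, and the path and subset of a gate one level down. Unused names denote dummy gates or wires from $0$, which preserves the size bound.

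The source of a wire is then found by comparing fields and computing the parity of a subset. In Lemma 5, vertices are tuples of $O(\log r)$-bit indices, and edge labels are obtained from these indices by comparisons and integer arithmetic. Finally, $r$, $d$, $A$, $B$, and the biases are obtained by comparisons, shifts, sums, and iterated products of integers with polynomially many bits. All of these operations are in $\mathsf{DLOGTIME}$-uniform $\mathsf{TC}^0$. ∎

**Corollary 11.**

(a) Under Hypothesis 3, for every $j\ge1$ there is a $k$ such that $L_k$ is not in non-uniform $\mathsf{NC}^j$. In particular, some exact SMAT recognizes a language outside non-uniform $\mathsf{TC}^0$.

(b) If every $L_k$ is in $\mathsf{DLOGTIME}$-uniform $\mathsf{TC}^0$, then ASSIGNMENT and every problem in $\mathsf{CC}$ can be decided in space $O(m^\epsilon)$ on inputs of length $m$, for every $\epsilon>0$.

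*Proof.* Given an instance of sufficiently large size $r$, let $n=2^{\lceil r^{1/k}\rceil}$. Enlarge the instance to size $\lceil r^{1/k}\rceil^k$ by Lemma 2(b), and append zeros up to length $n$. The resulting string is in $L_k$ iff the answer is yes.

(a) If $L_k\in\mathsf{NC}^j$, then fixing the inserted bits gives circuits for ASSIGNMENT of depth $O(\log^jn)=O(r^{j/k})$. For $k\ge j/\delta$, this contradicts Hypothesis 3.

(b) Run a logarithmic-space machine for $L_k$ on this string, regenerating each symbol when it is read. This takes space $O(\log n)=O(r^{1/k})$. Since $k$ is arbitrary, the claim follows for ASSIGNMENT, and then for $\mathsf{CC}$ by Lemma 2(a). ∎

**Remark 12.** The parameters of these transformers can be stored exactly in polylogarithmic precision. If one of them is evaluated with any polynomial precision, Chiang's Theorem 13 puts the resulting language in $\mathsf{TC}^0$. So under Hypothesis 3, the additional power comes entirely from not rounding intermediate values. This is consistent with the bound of Dooley et al. (2026): the transformer reads the sign of a very small number, not a distant bit of an arbitrary one.

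The separation also holds for the sigmoid circuits themselves, with output compared to $\frac12$. By contrast, constant-depth, polynomial-size sigmoid circuits with polynomially bounded weights and biases and inverse-polynomial output separation are in $\mathsf{TC}^0$ (Maass et al., 1991). For recent work on depth-two sigmoid circuits without separation, see Li et al. (2026).

## 6 Logarithmic-depth exact SMATs

Looping a transformer $O(\log^j n)$ times ordinarily stays within $\mathsf{TC}^j\subseteq\mathsf{NC}$. For polynomial-precision SMATs, this follows by applying Chiang's simulation to each layer. For padded average-hard attention transformers, Merrill and Sabharwal (2025) obtain exactly $\mathsf{TC}^j$.

For exact SMATs, logarithmic depth permits instances of polynomial size. The standard conjecture $\mathsf{CC}\not\subseteq\mathsf{NC}$ can then replace Hypothesis 3.

**Theorem 13.** There are uniform integer position embeddings of $O(n)$ bits with which the block of Lemma 9, repeated $\lceil\log_2n\rceil$ times, recognizes a $\mathsf{CC}$-hard language. This language is not in $\mathsf{NC}$ unless $\mathsf{CC}\subseteq\mathsf{NC}$.

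*Proof.* Follow the proof of Theorem 10 with $d=2$ and with $\ell\le2\log_2r+O(1)$ just large enough that $2^\ell$ is at least the program's length. For large $r$, the sigmoid circuit has size less than $r^c$ for some integer constant $c\ge4$. Set $r=\lfloor n^{1/c}\rfloor$.

For large $n$, both the circuit and the instance fit in $n$ positions, and $D+1=\ell+3\le\lceil\log_2n\rceil$. The quantities $N,W,d,\ell$, and $\log n$ are still in $O(\mathsf{poly}(r))$, so Eq. (3) and Steps 2 and 3 are unchanged. The embeddings have $O(r^2+\log n)\subseteq O(n)$ bits.

Thus, for large $n$, the transformer accepts exactly those strings that begin with a yes-instance of size $\lfloor n^{1/c}\rfloor$. ASSIGNMENT reduces to this language by padding an instance of size $r$ to length $r^c$, so the language is $\mathsf{CC}$-hard by Lemma 2. ∎

## 7 Limitations and Conclusions

Our constructions are unconditional, but the separations are not. The languages are in $\mathsf P$, so proving outright that they lie outside $\mathsf{TC}^0$ would show $\mathsf P\not\subseteq\mathsf{TC}^0$. Hypothesis 3 asks for a polynomial depth lower bound, which is not known to follow from $\mathsf{CC}\not\subseteq\mathsf{NC}$.

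The position embeddings are tailored to the task. In Theorem 10 they are short to write down but quasipolynomial in magnitude, and we do not know whether embeddings of $O(\log n)$ bits suffice. Also, membership in $L_k$ depends on only polylogarithmically many symbols, so it remains open whether a constant-depth exact SMAT can recognize an $\mathsf{NC}^1$-complete language. Hardware will never resolve the margins involved.

The results concern the real-valued transformer as a mathematical object. An extension of the $\mathsf{TC}^0$ upper bound to all such transformers would give circuits of depth $O(m^\epsilon)$, for every $\epsilon>0$, for the assignment and stable marriage problems. Unless those circuits exist, assumptions on precision or margin cannot simply be dropped from the upper bound.
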